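# Deciding Whether a Goal Is Realistic by Pathfollowing in a Perturbed Standard Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified standard embedding for multiobjective optimization leads to a goal realizer if it is regular and the Mangasarian–Fromovitz Constraint Qualification holds on all its feasible sets. The latter condition forces the set of goal realizers to be homeomorphic to a ball. We remove this condition by adding a uniformly small term to the objective, and we leave the feasible sets unchanged. The path of stationary points then converges to a goal realizer in the given ball whenever there is one. Otherwise it arrives, after finitely many smooth pieces, at a prescribed point, which proves the goal unrealistic. With a sufficiently fine perturbation of a suitable form, the limit is a nearest goal realizer or an efficient one.

We need $C^3$ data, $n\ge2$ variables, and that the generalized critical set of the unperturbed embedding has $n$-dimensional measure zero, which follows from its regularity. The results hold for almost all values of $n+2$ parameters, provided that one of them is large enough and a sequence of tolerances is small enough.

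**Keywords:** multiobjective optimization, standard embedding, pathfollowing methods, constraint qualifications, global optimization

## 1 Introduction

Consider the problem

$$\text{(MOP)}\qquad \min\{(f_1(x),\dots,f_l(x))\mid x\in M\},\qquad M=\{x\in\mathbb R^n\mid g_j(x)\le0,\ j=1,\dots,s\},$$

where $n\ge2$ and $f_i,g_j\in C^3(\mathbb R^n,\mathbb R)$. In one step of a dialogue procedure the decision maker names a goal $\mu\in\mathbb R^l$. A point $x\in M$ with $f_i(x)\le\mu_i$ for all $i$ is a *goal realizer*.

As in the source paper [S], the search is confined to a large closed ball $E$ about the origin. After scaling, $E$ is the unit ball. Let $G$ be the set of goal realizers in $E$. We call the goal *realistic* if $G\ne\emptyset$. Two questions are posed in [S].

**Question 1.** Can pathfollowing find a point of $G$ if $G\neq\emptyset$?

**Question 2.** Can it recognize that $G=\emptyset$?

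Fix $x^0\in\operatorname{int}E$ and weights $g_j^0,f_i^0>0$. Denote the functions $g_j/g_j^0$ and $(f_i-\mu_i)/f_i^0$ by $h_1,\dots,h_m$, and put $\varphi=\max_ih_i$. Then $G=\{x\in E\mid\varphi(x)\le0\}$. The modified standard embedding of [S] is

$$P_2(t):\quad\min\{\|x-x^0\|^2\mid x\in M_2(t)\},\qquad t\in[0,1],$$

$$M_2(t)=\{x\mid \|x\|^2\le1,\ \ t\,h_i(x)\le1-t,\ i=1,\dots,m\}.$$

We write $(P)$ for $P_2(1)$, whose feasible set is $G$.

Theorem 3.3 of [S] provides a piecewise $C^2$ path ($PC^2$-path) of stationary points from $(x^0,0)$ to some $(x^*,1)$. It assumes $G\ne\emptyset$ and

- **(A3)** $P_2(t)$ is regular in the sense of Jongen, Jonker and Twilt for $t\in(0,1]$;
- **(A4)** the Mangasarian–Fromovitz Constraint Qualification (MFCQ) holds at all $x\in M_2(t)$ for all $t\in[0,1]$.

Under (A4), $G$ is homeomorphic to a ball. Theorem 3.15 of [S] still needs the MFCQ along the component through the starting point. Without it, [S] concludes that one may have to find all components of the generalized critical set, which is left as an open problem.

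Later work on embeddings [2, 7, 9] establishes generic regularity or supplies further jumps between components. The recent homotopy [16] for multiobjective problems needs a strictly feasible starting point and a cone condition. Methods with an infeasible start may end at an infeasible stationary point [4], or they exclude this by a hypothesis such as a Polyak–Łojasiewicz condition [15]. Diener [5] gives a sufficient condition for the connectedness of Newton trajectories. None of these results decides whether $G$ is empty for general nonconvex data.

We answer both questions with the embedding

$$P_3(t):\quad\min\{\|x-x^0\|^2+W(x,t)\mid x\in M_2(t)\},\qquad t\in[0,1],$$

where $W$ is uniformly small. Let $Z\subset E\times[0,1]$ be the generalized critical set of the unperturbed problem $P_2(t)$. Our assumption is

- **(B)** $Z$ has $n$-dimensional Hausdorff measure zero.

It follows from (A3). It also holds for almost all $x^0$ and weights if the gradients of the $f_i,g_j$ vanish only on null sets (Theorem 3.10).

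Under (B), for almost all parameters of $W$ in a suitable range and for sufficiently small tolerances, we prove the following.

- The path from $(x^0,0)$ tends to $t=1$ if and only if the goal is realistic. An unrealistic goal is recognized after finitely many smooth pieces. No jumps are needed, and $G$ may be disconnected or have empty interior (Theorem 3.2).
- The limit can be made a global solution of $(P)$, or an efficient point relative to $E$ (Theorem 3.3). The lack of efficiency is named in [S] as the remaining drawback of $P_2(t)$.
- A truncated $W$ is smooth up to $t=1$. If some point of $G$ satisfies the inequalities $h_i\le 0$ strictly, a sufficiently deep truncation gives a $PC^2$-path to a goal realizer. With explicit jumps, the path visits every component of $G$ containing a point with a prescribed margin (Theorem 3.4).

Except when efficiency is wanted, $W$ is built without using $f_i$, $g_j$ or $\mu$. The data only determine which parameters and tolerances are suitable. Section 4 shows that no strictly convex objective can do this, and that (B) cannot be omitted.

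The function $W$ is a sum of narrow pits arranged along a tree. Each pit carries a minimizer and a saddle point. The path ascends along the minimizers and, when the constraints cut a pit off, descends along the saddle points.

In this way the path performs a depth-first Lipschitz branch-and-bound search (cf. [11]). Creating critical points in cancelling pairs is a device from differential topology (cf. [6]). Routing a path through thin tubes appears in [10], and walking around a tree without memory appears in [14]. Sard's theorem is used as in [3]. What has to be shown here is that the unknown constraints do the pruning themselves, and that the path avoids every point where the MFCQ fails.

## 2 Theoretical Background

Consider a one-parametric problem $\min\{F(x,t)\mid H_i(x,t)\le0\text{ for all }i\}$ with finitely many constraints and $C^3$ data. Gradients are taken with respect to $x$. Let $I_0$ be the active index set at a feasible point $(x,t)$.

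- The point is a *generalized critical (g.c.) point* if $\nabla F$ and the $\nabla H_i$, $i\in I_0$, are linearly dependent.
- It is *stationary* if $\nabla F+\sum_{i\in I_0}\lambda_i\nabla H_i=0$ for some $\lambda_i\ge0$.
- The *LICQ* holds there if the $\nabla H_i$, $i\in I_0$, are linearly independent.

The first two kinds of points form the sets $\Sigma_{gc}$ and $\Sigma_{stat}$. The set $\Sigma_{gc}$ is closed. It contains $\Sigma_{stat}$ and all feasible points at which the LICQ fails. A limit of stationary points is stationary if the LICQ holds at the limit.

Assumption (A3) says that every g.c. point with $0<t\le1$ is of one of the five types of [12]. We use only the following consequence.

**Theorem 2.1** (cf. [12] and [8, Section 2.5]). *Near a point of one of the Types 1–5, $\Sigma_{gc}$ is a finite union of $C^1$ arcs.*

**Theorem 2.2** (parametric Sard theorem, cf. [3]). *Let $O\subset\mathbb R^{d_1}\times\mathbb R^{d_2}$ be open, and let $H:O\to\mathbb R^{d_3}$ be of class $C^r$ with $r>\max\{0,d_1-d_3\}$. If $0$ is a regular value of $H$, then it is a regular value of $H(\cdot,\omega)$ for almost all $\omega\in\mathbb R^{d_2}$.*

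The next definition and lemma are a pointwise form of the regularity theory of Kojima and Hirabayashi [13].

**Definition 2.3.** Let the LICQ hold at a stationary point, and put $I=\{i\mid\lambda_i>0\}$. The point is *regular* if the Jacobian of

$$\Big(\nabla F+\sum_{i\in I}\lambda_i\nabla H_i,\ (H_i)_{i\in I_0}\Big)$$

with respect to $(x,\lambda_I,t)$ has rank $n+|I_0|$.

Regularity is preserved by smooth changes of the parameter and by multiplying constraints by positive smooth functions of $t$.

**Lemma 2.4.** *Near a regular point, $\Sigma_{stat}$ is a $PC^2$ arc having this point in its interior.*

*Proof.* By the LICQ, the multipliers of nearby stationary points are unique and are given by $C^2$ functions of $(x,t)$. The rank condition implies $|I_0\setminus I|\le1$. If $I_0=I$, apply the implicit function theorem.

If $I_0=I\cup\{j\}$, the Jacobian is square and nonsingular. The solution curve of the Lagrange system for $I$ is therefore parametrized by $H_j$, and the one for $I_0$ by $\lambda_j$. Locally, $\Sigma_{stat}$ consists of the half $H_j\le0$ of the first curve and the half $\lambda_j\ge0$ of the second. These halves meet only at the given point. □

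Hence a path in $\Sigma_{stat}$ has a unique continuation as long as it meets only regular points.

## 3 Properties of the perturbed embedding

From now on $\Sigma_{stat}$ refers to $P_3(t)$, and *the path* is the path in $\Sigma_{stat}$ starting at $(x^0,0)$. Besides $x^0$, the function $W$ depends on four choices.

1. A *search tree*. This is a rooted tree with finite levels $V_0=\{o\},V_1,V_2,\dots$, in which the children of each node are ordered. Each $v\in V_k$ has a nonempty compact *cell* $C_v$ of diameter at most $2^{1-k}$. We require that $C_o=E$ and that $C_v$ is the union of the cells of the children of $v$.
2. A *depth* $N\in\{1,2,\dots\}\cup\{\infty\}$.
3. A *parameter* $\omega=(a,\kappa,L)$, with $a\in\mathbb R^n$, $\|a\|<1/4$, $1<\kappa<2$ and $L>0$.
4. *Tolerances* $0<\varepsilon_k\le2^{-k-2}$, $k\ge0$.

If $G\ne\emptyset$, put $v_0=o$ and let $v_{k+1}$ be the first child of $v_k$ whose cell meets $G$. The unique point of $\bigcap_kC_{v_k}$ lies in $G$. We call it the *first goal realizer* of the tree.

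Let $\ell$ be a Lipschitz constant of $\varphi$ on $E$, and put

$$L_*=\max\{6\ell,\ 2\max\nolimits_E\varphi\},\qquad t_1=\frac{2}{2+L}.$$

**Theorem 3.1.** *For almost all $\omega$, the construction below yields a function $W$ that depends only on $x^0$ and the choices 1–4 and has these properties.*

*(i) $W$ is $C^\infty$ for $t<1$, it vanishes for small $t$, and $|W|\le\max_k\varepsilon_k$. In particular, $x^0$ is the only stationary point of $P_3(0)$, and it is nondegenerate.*

*(ii) If $N=\infty$, then $W(\cdot,t)\to0$ uniformly as $t\to1$. With $W(\cdot,1)=0$ we have $P_3(1)=(P)$.*

*(iii) If $N<\infty$, then $W$ is $C^\infty$ on $\mathbb R^n\times[0,1]$.*

**Theorem 3.2.** *Assume (B), fix a search tree, and let $N=\infty$. For almost every $\omega$ with $L>L_*$ there are numbers $\bar\varepsilon_k>0$ such that the following holds whenever $\varepsilon_k\le\bar\varepsilon_k$ for all $k$.*

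*(i) If $G\neq\emptyset$, the path consists of regular points and converges to $(x^*,1)$, where $x^*$ is the first goal realizer. Every compact part of it is $PC^2$, and it does not contain $(x^0,t_1)$.*

*(ii) If $G=\emptyset$, the path arrives at $(x^0,t_1)$ after finitely many $C^2$ arcs of regular points.*

Explicit tolerances are given in Theorem 3.10.

Next we choose the tree so that $x^*$ minimizes a given continuous function $\psi$ on $G$. Fix $b\in\mathbb R^n$ and numbers $\eta_k>0$. For $k\ge1$ let $\mathcal Q_k$ consist of the closed cubes of the grid $b+2^{1-k}n^{-1/2}\mathbb Z^n$.

Each node $v$ carries a cube $Q_v$, with the convention $Q_o=\mathbb R^n$. The children of $v\in V_{k-1}$ are the pairs $(Q,j)\in\mathcal Q_k\times\mathbb Z$ with $Q\subset Q_v$ for which the set

$$C_v\cap Q\cap\{j\eta_k\le\psi\le(j+1)\eta_k\}$$

is nonempty. This set is the cell of the child, and $Q$ is its cube. Children are ordered by increasing $j$, with ties broken arbitrarily.

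**Theorem 3.3.** *Let $G\ne\emptyset$, $\psi^*=\min_G\psi$, and let $x^*$ be the first goal realizer of this tree. Under the hypotheses of Theorem 3.2, it is the limit of the path.*

*(i) We always have $\psi(x^*)\le\psi^*+\sum_k\eta_k$.*

*(ii) There are $\bar\eta_k>0$ such that $\psi(x^*)=\psi^*$ whenever $\eta_k<\bar\eta_k$ for all $k$.*

*(iii) Suppose that the set $G^*$ of minimizers is finite and that $\psi-\psi^*\ge c\operatorname{dist}(\cdot,G^*)^\beta$ on $G$ for some $c,\beta>0$. Then, for almost all $b$, the choice $\eta_k=\eta\,2^{-k^2}$ gives $\psi(x^*)=\psi^*$ for all sufficiently small $\eta>0$.*

For $\psi=\|x-x^0\|^2$, part (ii) gives a global solution of $(P)$.

For $\psi=\sum_if_i$ it gives a goal realizer that is efficient on $M\cap E$. Indeed, a point of $M\cap E$ dominating $x^*$ would lie in $G$ and have a smaller value of $\psi$. In this case the tree depends on $\sum_if_i$.

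**Theorem 3.4.** *Assume (B), fix a search tree, and let $N<\infty$. For almost every $\omega$ with $L>L_*$ and all sufficiently small $\varepsilon_0,\dots,\varepsilon_{N-1}$, the following holds.*

*(i) If $\min_E\varphi\le-L2^{-N}$, a $PC^2$-path of regular points connects $(x^0,0)$ with some $(x^*,1)$, where $x^*\in G$.*

*(ii) Whenever the path reaches $t=1$, it is at one of the two critical points in a pit. Continue it from the other one. After finitely many $C^2$ arcs and jumps it arrives at $(x^0,t_1)$. For every $\hat x\in E$ with $\varphi(\hat x)\le-L2^{-N}$, it has by then visited a point $(x,1)$ such that $\|x-\hat x\|\le3\cdot2^{-N}$ and $x$ lies in the same connected component of $G$ as $\hat x$.*

If the MFCQ holds at a single point of $M_2(1)$, then $\min_E\varphi<0$, so (i) applies for large $N$. This replaces (A4), which requires the MFCQ for all $x$ and all $t$.

### Construction of W

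**Time.** For $0<t<1$ define $\sigma\in\mathbb R$ by $(1-t)/t=L2^{-\sigma}$. We write $(x;\sigma)$ for the point $(x,t)$. It is feasible if and only if

$$x\in E\quad\text{and}\quad\varphi(x)\le L2^{-\sigma}.$$

We call it *strictly feasible* if, in addition, no constraint is active. The value $\sigma=1$ corresponds to $t_1$, and $\sigma\to\infty$ corresponds to $t\to1$.

Number the nodes of $V_{k+1}$ so that siblings appear in their order. The $i$-th node $u$ receives the time slot

$$[\sigma_u,\sigma_u']=\Big[k+\frac{2i-1}{5|V_{k+1}|},\ k+\frac{2i}{5|V_{k+1}|}\Big].$$

Fix a $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$ and $\theta'>0$ on $(0,1)$. Put $\theta_u(\sigma)=\theta\big((\sigma-\sigma_u)/(\sigma'_u-\sigma_u)\big)$.

**Positions.** Put $y_o=\xi_o=x^0$. For $v\in V_k$, $k\ge1$, choose $y_v$ with

$$\|y_v\|<1-2^{-k-2},\qquad\operatorname{dist}(y_v,C_v)<2^{-k-1}.$$

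These conditions define a nonempty open set. Since $n\ge2$, we can choose the points one after another so that no three are collinear. Put

$$\xi_v=y_v+2^{-k}a\in\operatorname{int}E.$$

Collinearity of three of the points $\xi_v$ is a polynomial condition on $a$ that fails at $a=0$. So for almost all $a$ no three of them are collinear. We consider only such $a$.

For $u\in V_{k+1}$ with parent $v$ define the reference curve

$$\gamma_u=\xi_v+\theta_u\,(\xi_u-\xi_v)\quad(k\ge1),\qquad\gamma_u\equiv\xi_u\quad(k=0).$$

It is a smooth function of $t\in[0,1]$.

**Pits.** Fix a $C^\infty$ function $q$ on $[0,\infty)$ such that

- $q(\rho)=2\rho$ on $[0,\frac12]$, and $q\ge1$ on $[\frac12,\frac34]$;
- $q(\frac34)=1$, $q'<0$ on $[\frac34,1)$, and $q=0$ on $[1,\infty)$.

Put $\Psi(y)=-\int_{\|y\|}^\infty q$. This function is $C^\infty$, is supported in the unit ball, and equals $\|y\|^2+\text{const}$ for $\|y\|\le\frac12$. For $y\neq0$ we have $\nabla\Psi(y)=q(\|y\|)y/\|y\|$. The Hessian has the eigenvalue $q'(\|y\|)$ in the direction $y$ and the eigenvalue $q(\|y\|)/\|y\|$ on $y^\perp$.

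Let $K_0=0$ and $K_{k+1}=5+K_k\max q$. Each node $u\ne o$ will receive a rational radius $r_u>0$. Put $x_o^+=x^0$. For $u\in V_{k+1}$ with parent $v$, $0\le k<N$, define

$$x_u^+=\frac{x^0+A_u\xi_u}{1+A_u},\qquad A_u=\frac{\kappa K_{k+1}}{r_u},\qquad c_u(\sigma)=x_v^++\theta_u(\sigma)(\xi_u-x_v^+),$$

$$\alpha_u(\sigma)=\theta\Big(1+\frac{\sigma-\sigma_u}{r_u}\Big)\Big(1-\theta\big(2(\sigma-k)-3\big)\Big),$$

$$p_u(x;\sigma)=\alpha_u(\sigma)\,\kappa K_{k+1}\,r_u\,\Psi\Big(\frac{x-c_u(\sigma)}{r_u}\Big),\qquad W=\sum_up_u.$$

Thus the pit $p_u$ is dug at $x_v^+$ just before its slot and moves to $\xi_u$ during the slot. It rests there, and it is filled during $[k+\frac32,k+2]$. If $k+1=N$, the second factor of $\alpha_u$ is omitted, so the pit is never filled.

Let $B_u(\sigma)$ be the closed ball of radius $r_u$ about $c_u(\sigma)$, and let $B_u$ be the one about $\xi_u$. The *tube* of $u$ is

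$$T_u=\{(x;\sigma)\mid\sigma_u-r_u\le\sigma\le k+2,\ x\in B_u(\sigma)\}.$$

If $k+1=N$, it is extended up to and including $t=1$.

The following proposition describes what happens when a pit leaves a minimizer.

**Proposition 3.5.** *Let $\Phi\in C^\infty(\mathbb R^n)$ equal $A\|x-z\|^2+\mathrm{const}$ near $z$, with $A>0$. Let $\xi\ne z$, and assume $0<\|\nabla\Phi\|<K$ on the segment $(z,\xi]$. For $\sigma_1<\sigma_2$ and $\sigma\in[\sigma_1-r,\sigma_2]$ put*

$$c(\sigma)=z+\theta\Big(\frac{\sigma-\sigma_1}{\sigma_2-\sigma_1}\Big)(\xi-z),\qquad F=\Phi(x)+\theta\Big(1+\frac{\sigma-\sigma_1}r\Big)Kr\,\Psi\Big(\frac{x-c(\sigma)}r\Big).$$

*For all sufficiently small $r>0$ the following holds.*

*(i) $F(\cdot;\sigma_2)$ has exactly two critical points $x^\pm$ with $\|x-\xi\|\le r$. Both are nondegenerate, and $\|x^+-\xi\|<r/2$.*

*(ii) The set $\{\nabla F=0\}$ contains an arc $\Gamma^+$ from $(z;\sigma_1-r)$ to $(x^+;\sigma_2)$ and an arc $\Gamma^-$ from $(x^-;\sigma_2)$ to $(z;\sigma_2)$. All their points satisfy $x=z$ or $\|x-c(\sigma)\|\le r$.*

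*(iii) At every zero of $\nabla F$ with $x=z$ or $\|x-c(\sigma)\|\le r$, the Jacobian of $\nabla F$ with respect to $(x,\sigma)$ has rank $n$.*

*Proof.* Write $c(\sigma)=z+d(\sigma)e$ with $e=(\xi-z)/\|\xi-z\|$. Choose $\tilde\sigma\in(\sigma_1,\sigma_2)$ such that $\Phi$ has the stated quadratic form on the ball of radius $2\tilde d$ about $z$, where $\tilde d=d(\tilde\sigma)$. Let $r<\tilde d$. We treat three intervals.

a) Let $\sigma\le\sigma_1$. In the ball of radius $r$ about $z$, the gradient $\nabla F$ is a positive multiple of $x-z$. The only critical point there is $z$, and its Hessian is positive definite.

b) Let $\tilde\sigma\le\sigma\le\sigma_2$. With $x=c(\sigma)+ry$, $\|y\|\le1$, the critical point equation is

$$\nabla\Phi(c(\sigma)+ry)+K\nabla\Psi(y)=0.$$

For $r=0$ it says that $y$ points opposite to $\nabla\Phi(c(\sigma))$ and that $q(\|y\|)=\|\nabla\Phi(c(\sigma))\|/K\in(0,1)$. There are exactly two solutions, one with $0<\|y\|<\frac12$ and one with $\frac34<\|y\|<1$. The Hessian of $\Psi$ is nonsingular at both.

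By compactness and the implicit function theorem, for small $r$ the solutions form exactly two smooth nondegenerate branches over $[\tilde\sigma,\sigma_2]$, with the same bounds on $\|y\|$. This proves (i). In this interval $z$ lies outside the pit and is a nondegenerate critical point.

c) Let $\sigma_1\le\sigma\le\tilde\sigma$ and $\|x-z\|\le2\tilde d$. Then $\nabla F$ is the sum of $2Ad(\sigma)e$ and a positive multiple of $x-c(\sigma)$. So the critical points are the points $x=c(\sigma)-\rho e$, $\rho\ge0$, with

$$d(\sigma)=D(\rho):=\rho+\frac K{2A}\,q(\rho/r).$$

At such a point the Hessian of $F$ is positive definite on $e^\perp$ and has the eigenvalue $2AD'(\rho)$ in the direction $e$.

By b), the equation $D(\rho)=\tilde d$ has exactly three solutions $\rho^+<\rho^-<\tilde d$, and all are simple. Since $D(0)=0$, we obtain

$$\{D\le\tilde d\}=[0,\rho^+]\cup[\rho^-,\tilde d].$$

Since $d$ is strictly increasing, each of these intervals parametrizes an arc of critical points. The first arc joins $(z;\sigma_1)$ to the inner branch of b). The second joins the outer branch of b) to $(z;\tilde\sigma)$. Together with a) and b), this proves (ii).

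It remains to check the rank where $D'(\rho)=0$. There $\rho>0$, hence $d(\sigma)>0$ and $d'(\sigma)>0$. Consequently

$$\partial_\sigma\nabla F=-\frac Kr\,q'(\rho/r)\,d'(\sigma)\,e=2A\,d'(\sigma)\,e\ne0,$$

which supplies the missing direction. This proves (iii). □

**Radii.** For $u\in V_{k+1}$ with parent $v$ we require the following.

- **(R1)** The balls $B_u(\sigma)$ lie in $\operatorname{int}E$, and $x^0\notin B_u$. Two tubes meet only if they belong to a parent and its child, and then $B_u\cap B_v=\emptyset$. The intervals $[\sigma_u-r_u,\sigma_u']$ are pairwise disjoint and lie in $(k,k+\frac12)$.
- **(R2)** We have $r_u\le2^{-k-3}$ and $|p_u|\le\varepsilon_k/2$. The ball $B_u(\sigma)$ lies within distance $\varepsilon_k$ of $\gamma_u(\sigma)$. For $k=0$ the last condition is required only for $\sigma\ge\sigma'_u$.
- **(R3)** If $k\ge1$ and $(x;\sigma)\in T_u\cap T_v$, then $\|x-\xi_v\|\le\varepsilon_k$ and $|\sigma-\sigma_u|\le\varepsilon_k$.

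These conditions hold as soon as the radii on each level are below a suitable positive bound. To see this, note that for $k<\sigma\le k+1$ only pits of $V_k\cup V_{k+1}$ are present, and at most one of them is away from its resting place. As the radii tend to zero, $x_v^+\to\xi_v$. The segment $[\xi_v,\xi_u]$ lies in $\operatorname{int}E$ and has positive distance from the other resting places of these two levels. Finally, (R3) follows from $\theta_u(\sigma)>0$ for $\sigma>\sigma_u$.

Level by level, we choose $r_u$ rational, below these bounds, and so small that Proposition 3.5 holds with

$$\Phi=\|x-x^0\|^2+(\text{resting pit of }v),\quad z=x_v^+,\quad\xi=\xi_u,\quad K=\kappa K_{k+1},\quad[\sigma_1,\sigma_2]=[\sigma_u,\sigma_u'].$$

The root has no pit. We check the hypotheses of the proposition, which are clear for $v=o$. Let $v\ne o$.

- We have $\|x_v^+-\xi_v\|\le2/A_v<r_v/2$. Hence $\Phi=(1+A_v)\|x-x_v^+\|^2+\text{const}$ near $x_v^+$.
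- On $E$ we have $\|\nabla\Phi\|\le4+\kappa K_k\max q<K$.
- All critical points of $\Phi$ lie on the line through $x^0$ and $\xi_v$. This line contains $x_v^+$ but not $\xi_u$, so it misses $(x_v^+,\xi_u]$.

The point $x^+$ of the proposition is $x_u^+$. We denote the other objects by $x_u^-$ and $\Gamma_u^\pm$.

*Proof of Theorem 3.1.* The sum defining $W$ is locally finite for $t<1$ and vanishes for $\sigma\le0$. By (R1), at most two terms are nonzero at any point. By (R2), $|W|\le\max_k\varepsilon_k$, and $|W|\le(\varepsilon_{k-1}+\varepsilon_k)/2$ for $k\le\sigma\le k+1$, $k\ge1$. If $N<\infty$, then $W$ does not depend on $\sigma$ for $\sigma\ge N$. □

### Regularity

We call the tolerances *admissible* if, for all $k<N$ and all $u\in V_{k+1}$ with parent $v$:

- **(T1)** $\|x-\gamma_u(t)\|>\varepsilon_k$ for all $(x,t)\in Z$;
- **(T2)** if $k\ge1$, then $\varphi(x)\ne L2^{-\sigma}$ whenever $x\in E$, $\|x-\xi_v\|\le\varepsilon_k$ and $|\sigma-\sigma_u|\le\varepsilon_k$;
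- **(T3)** if $k+1=N$, then $\varphi(x)\neq0$ whenever $x\in E$ and $\|x-\xi_u\|\le\varepsilon_k$.

**Proposition 3.6.** *Assume (B). For almost every $\omega$ there are $\bar\varepsilon_k>0$ such that all tolerances $\varepsilon_k\le\bar\varepsilon_k$ are admissible.*

*Proof.* Each level is finite and $Z$ is compact. It therefore suffices to verify the three conditions with $\varepsilon_k=0$, for each node and almost all $\omega$.

Fix $L$. We have $\gamma_u(t)=\gamma_u^0(t)+w_u(t)a$, where $\gamma_u^0$ and $w_u$ are smooth, do not depend on $a$, and satisfy $w_u\ge2^{-k-1}$. The graph of $\gamma_u$ meets $Z$ if and only if $a\in\Pi_u(Z)$, where

$$\Pi_u(x,t)=\frac{x-\gamma_u^0(t)}{w_u(t)}.\tag{3.1}$$

This map is Lipschitz on $E\times[0,1]$. By (B), $\Pi_u(Z)$ is a null set in $\mathbb R^n$. This gives (T1).

For fixed $a$, the equation $\varphi(\xi_v)=L2^{-\sigma_u}$ holds for at most one $L$. This gives (T2).

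If $x\in E$ and $\varphi(x)=0$, then either $(x,1)\in Z$, or $x$ is a regular zero of some $h_i$. Such points form a null set, which gives (T3). □

**Proposition 3.7.** *For almost every $\omega$ with $L>L_*$ and all admissible tolerances, every stationary point of $P_3(t)$ lying in a tube is regular.*

*Proof.* We first define the exceptional set of parameters. Fix a node $u\in V_{k+1}$, rational radii for $u$ and its parent, and index sets $I\subset I_0\subset\{1,\dots,m\}$. The formula for $p_u$ then defines a smooth function of $(x,\sigma,\omega)$. Consider the $C^2$ system

$$2(x-x^0)+\nabla p_u+\sum_{i\in I}\lambda_i\nabla h_i(x)=0,\qquad h_i(x)-L2^{-\sigma}=0\quad(i\in I_0).\tag{3.2}$$

We restrict it to the open set of $(x,\lambda_I,\sigma,\omega)$ on which $\sigma>1$, $\nabla p_u\ne0$, and the $\nabla h_i$, $i\in I_0$, are linearly independent.

Put $y=(x-c_u)/r_u$. On this open set, $\nabla p_u=\alpha_u\kappa K_{k+1}\nabla\Psi(y)$ with $\alpha_u>0$ and $0<\|y\|<1$. Moreover, $D_ac_u$ is a positive multiple of the identity. Hence $D_a\nabla p_u$ has the same range as $D^2\Psi(y)$, and this range contains $y^\perp$. Modulo this range, $\partial_\kappa\nabla p_u$ equals $\alpha_uK_{k+1}\nabla\Psi(y)$, which is a nonzero multiple of $y$.

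So the derivative of the first block of (3.2) with respect to $(a,\kappa)$ is onto. The second block does not depend on $(a,\kappa)$, and its derivative with respect to $x$ is onto. Thus $0$ is a regular value.

For fixed $\omega$, the number of unknowns exceeds the number of equations by at most one, so Theorem 2.2 applies. There are only countably many such systems. Hence, outside one null set of parameters $\omega$, all of them have full rank in $(x,\lambda_I,\sigma)$ at all their solutions. This null set does not depend on the tolerances or on the radii actually chosen.

Now take such an $\omega$ and a stationary point in a tube. The ball constraint is inactive there by (R1).

a) Suppose that no constraint is active and that no pit whose tube contains the point is being filled. Then either Proposition 3.5(iii) applies, or the point is one of the two nondegenerate critical points in a resting pit. In both cases it is regular. By (T3), this includes the points with $t=1$ when $N<\infty$.

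b) In the remaining case we have $\sigma>1$, since $\max_E\varphi<L/2$ and no pit is filled before $\sigma=\frac32$. Where two tubes overlap, neither pit is being filled by (R1), and no constraint is active by (R3) and (T2). So the point lies in exactly one tube $T_u$, and $W=p_u$ near it.

By (R2) and (T1), the point is not in $Z$. Hence the LICQ holds. Also $\nabla p_u\neq0$, since otherwise the point would be stationary for $P_2(t)$. The point therefore solves one of the systems (3.2) in the open set considered above, and it is regular. □

### The course of the path

Assume (B) and $L>L_*$. Let $\omega$ be as in Propositions 3.6 and 3.7, and let the tolerances be admissible.

Let $v\in V_k$. The point $\xi_v$ and the points $\xi_u$ of its children are within $\frac{11}4\,2^{-k}$ of every point of $C_v$. By (R2), or by $\operatorname{diam}E=2$ if $k=0$,

$$\|x-y\|\le3\cdot2^{-k}\quad\text{if } y\in C_v\text{ and }x\in B_v\text{ or }x\in B_u(\sigma)\text{ for a child }u.\tag{3.3}$$

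Here we put $B_o=\{x^0\}$.

Call $v$ *good* if $v=o$ or $C_v\cap G\ne\emptyset$. If $v$ is good and $x$ is as in (3.3), then

$$\varphi(x)<L2^{-k-1},\quad\text{so }(x;\sigma)\text{ is strictly feasible for }\sigma\le k+1.\tag{3.4}$$

For $v=o$ this follows from $L>2\max_E\varphi$. Otherwise it follows from $\varphi(x)\le3\ell\,2^{-k}$ and $L>6\ell$.

For $u\ne o$, let $U_u$ be the union of $T_u\cap\{\sigma\ge\sigma_u'\}$ and the tubes of all proper descendants of $u$. Put $S_u=\Sigma_{stat}\cap U_u$. By (R2) and (T1),

$$U_u\cap Z=\emptyset.\tag{3.5}$$

If $N=\infty$, $u\in V_{k+1}$ and $j\ge k+1$, then (3.3) gives

$$\operatorname{dist}(x,C_u)\le3\cdot2^{-j}\quad\text{for }(x;\sigma)\in U_u\text{ with }j<\sigma\le j+1.\tag{3.6}$$

**Proposition 3.8.** *Let $N=\infty$, and let $u$ be a child of a good node. Then $S_u$ is a one-dimensional $PC^2$-manifold whose boundary consists of the two points $(x_u^\pm;\sigma_u')$. If $C_u\cap G=\emptyset$, these two points are joined by a $PC^2$ arc in $S_u$.*

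*Proof.* By (R1), $U_u$ is disjoint from the tubes of all nodes other than $u$ and its descendants. The tubes are closed and locally finite. A stationary point outside all tubes belongs to the closed set $Z$. By (3.5), $S_u$ is therefore relatively open in $\Sigma_{stat}\cap\{\sigma\ge\sigma_u'\}$.

By Proposition 3.7 and Lemma 2.4, $S_u$ is a manifold without boundary where $\sigma>\sigma_u'$. The set $B_u\times\{\sigma'_u\}$ is strictly feasible by (3.4). So it contains exactly the two stationary points $(x_u^\pm;\sigma'_u)$. Near them, $S_u$ consists of segments with constant $x$. This proves the first assertion.

By (3.5), the LICQ holds at all feasible points of $U_u$. Hence $S_u$ is closed in $\{t<1\}$.

If $C_u\cap G=\emptyset$, then $\varphi$ is bounded below by a positive constant on a neighbourhood of $C_u$. By (3.6) and the inequality $\varphi(x)\le L2^{-\sigma}$, the variable $\sigma$ is bounded on $S_u$. Thus $S_u$ is a compact one-dimensional manifold with exactly two boundary points. They are the ends of one component. □

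Call $u$ *passable* if the points $(x_u^\pm;\sigma_u')$ are joined by an arc in $S_u$.

**Proposition 3.9.** *Let $v\in V_k$, $k<N$, be good. Suppose that the path arrives at $(x_v^+;k)$ with $\sigma$ increasing.*

*(i) Let $u$ be a child of $v$ all of whose earlier siblings are passable. Then the path goes on to $(x_u^+;k+1)$ and arrives there with $\sigma$ increasing.*

*(ii) If $v=o$ and all its children are passable, the path goes on to $(x^0;1)$.*

*In both cases this part of the path consists of finitely many $C^2$ arcs of regular points.*

*Proof.* For each passable child $w$ that precedes $u$, or for every child in case (ii), traverse in turn:

1. the segment $x=x_v^+$ up to $\sigma=\sigma_w-r_w$;
2. the arc $\Gamma_w^+$, to $(x_w^+;\sigma_w')$;
3. the arc in $S_w$, to $(x_w^-;\sigma_w')$;
4. the arc $\Gamma_w^-$, to $(x_v^+;\sigma_w')$.

In case (i), finish with pieces 1 and 2 for $u$ and the segment $x=x_u^+$, $\sigma_u'\le\sigma\le k+1$. In case (ii), finish with the segment $x=x^0$ up to $\sigma=1$.

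All pieces other than those of kind 3 consist of zeros of the gradient of the objective. They are strictly feasible by (3.4), so they lie in $\Sigma_{stat}$. All points are regular by Propositions 3.5 and 3.7.

At each junction, the two adjacent pieces lie locally on opposite sides of a hyperplane $\sigma=\text{const}$. So the curve never retraces itself. By Lemma 2.4 it is the unique continuation of the path. □

*Proof of Theorem 3.2.* The path begins with the segment $x=x^0$, $\sigma\le0$.

If $G=\emptyset$, all children of the root are passable by Proposition 3.8. Proposition 3.9(ii) gives assertion (ii).

Let $G\neq\emptyset$, and let $v_0,v_1,\dots$ be the nodes defining $x^*$. They are good. The cells of the earlier siblings of $v_{k+1}$ miss $G$, so these siblings are passable. By induction, the path runs through all the points $(x_{v_k}^+;k)$.

Between the $k$-th of these points and the next we have $\sigma\ge k$. By (3.3) and (3.6), we also have $\operatorname{dist}(x,C_{v_k})\le3\cdot2^{-k}$ there. Hence $\|x-x^*\|\le5\cdot2^{-k}$, and the path converges to $(x^*,1)$.

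All its points with $\sigma\ge\frac12$ lie in the sets $U_u$, $u\in V_1$. Since $(x^0,t_1)\in Z$, (3.5) shows that the path does not contain this point. □

*Proof of Theorem 3.3.* Let $\psi_k$ be the minimum of $\psi$ on $G\cap C_{v_k}$. Then $\psi_0=\psi^*$ and $\psi_k\to\psi(x^*)$.

Write $v_k=(Q,j)$. Some child of $v_{k-1}$ contains a point of $G$ with value $\psi_{k-1}$, and $v_k$ is the first child meeting $G$. Hence $j\eta_k\le\psi_{k-1}$, and therefore

$$j\eta_k\le\psi_{k-1}\le\psi_k\le(j+1)\eta_k.\tag{3.7}$$

Summation gives (i).

Let $G^*$ be the set of minimizers of $\psi$ on $G$. Let $\bar\eta_k$ be the least of the numbers $\min_{G\cap Q}\psi-\psi^*$, taken over the finitely many $Q\in\mathcal Q_k$ that meet $G$ but not $G^*$. If there are no such cubes, put $\bar\eta_k=\infty$. By compactness, $\bar\eta_k>0$.

Assume $\eta_k<\bar\eta_k$ for all $k$. We show $\psi_k=\psi^*$ by induction. By construction, $C_{v_k}=E\cap Q_{v_k}\cap\psi^{-1}(J_k)$, where $J_k$ is the intersection of the intervals belonging to $v_1,\dots,v_k$. If $\psi_0=\dots=\psi_{k-1}=\psi^*$, then (3.7) gives $\psi^*\in J_k$ and $\psi_k<\psi^*+\bar\eta_k$. The second fact shows that $Q_{v_k}$ contains a point of $G^*$. The first shows that this point lies in $C_{v_k}$. This proves (ii).

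For (iii), let $b$ range over a bounded set. The set of $b$ for which some point of the finite set $G^*$ is within $\delta4^{-k}$ of a grid hyperplane of level $k$ has measure $O(\delta2^{-k})$. Sum over $k$ and let $\delta\to0$. For almost every $b$ there is then a $\delta>0$ for which this happens at no level. It follows that $\bar\eta_k\ge c\,(\delta4^{-k})^\beta$. For small $\eta$ this exceeds $\eta2^{-k^2}$ for all $k$. □

*Proof of Theorem 3.4.* Let $u$ be a child of a good node. Now $U_u$ is a compact subset of $E\times[0,1]$. As in the proof of Proposition 3.8, $S_u$ is a compact one-dimensional manifold. Its boundary consists of the points $(x_u^\pm;\sigma_u')$ and its points with $t=1$.

By (T3), $\varphi$ has constant sign on each ball $B_w$, $w\in V_N$. So the points with $t=1$ occur in pairs $(x_w^\pm,1)$. Identify the two points of each pair. The result is a compact one-dimensional manifold whose only boundary points are $(x_u^\pm;\sigma_u')$.

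Thus every child of a good node is passable when jumps are allowed. Proposition 3.9 holds with jumps, by the same proof. In particular, the path arrives at $(x^0,t_1)$ after finitely many arcs and jumps.

Given $\hat x$, choose a chain of nodes $o,u_1,\dots,u_N$ whose cells contain $\hat x$. These nodes are good. By Proposition 3.9(i), the path reaches $(x^+_{u_N};N)$ during its passage through $S_{u_1}$. By (3.3), $\|x_{u_N}^+-\hat x\|\le3\cdot2^{-N}$. On the segment between these two points,

$$\varphi\le(3\ell-L)2^{-N}<0.$$

So this segment lies in $G$, and the path continues with constant $x$ up to $t=1$. This proves (ii). The part of the path before the first jump proves (i). □

### Discussion of the assumptions

We now show that (B) is mild. We also show that, under (A3), a single number controls all the tolerances.

**Theorem 3.10.**

*(i) Under (A3), $Z$ can be covered by $O(1/r)$ balls of radius $r$ as $r\to0$. In particular, (B) holds.*

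*(ii) Suppose that all $\nabla f_i$ and $\nabla g_j$ are nonzero almost everywhere in $E$. Then, for every $\mu$, (B) holds for almost all $(x^0,g^0,f^0)$.*

*(iii) Suppose that $Z$ can be covered by $O(r^{-d})$ balls of radius $r$, where $d<n$. Let $N=\infty$, and put*

$$\nu_k=2^{k+2}|V_{k+1}|,\qquad\varepsilon_k=\varepsilon\,\nu_k^{-k-1},\qquad0<\varepsilon\le1.$$

*Let $L$ range over a compact interval in $(L_*,\infty)$. Then the conclusions of Theorem 3.2 hold for all $\omega$ outside a set of measure $O(\varepsilon^{\min\{1,n-d\}})$. For almost every $\omega$ they hold for all sufficiently small $\varepsilon$.*

Thus, under (A3) alone, a uniformly chosen $\omega$ fails with probability $O(\varepsilon)$. The constant depends on the data, the tree and the interval for $L$.

*Proof.* (i) Choose $t_0>0$ such that no $h_i$ is active for $t\le t_0$. By Theorem 2.1 and compactness, the part of $Z$ with $t\ge t_0/2$ is covered by finitely many compact $C^1$ arcs. On $[0,t_0]$ the sections of $Z$ do not depend on $t$. So the part with $t\le t_0/2$ is a translate of the part with $t_0/2\le t\le t_0$.

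(ii) The following subsets of $E$ are null sets.

- The sets $\partial E$, $\{\nabla h_i=0\}$ and $\{h_i=0\}$.
- For almost all weights, the sets $\{h_i=h_j\ne0\}$, $i\neq j$. They are level sets of a quotient of two fixed functions, and only countably many such level sets have positive measure.
- For almost all $x^0$, the sets on which $\nabla h_i(x)\neq0$ and $x-x^0$ is a multiple of $\nabla h_i(x)$. For fixed $x$ this condition confines $x^0$ to a line, so Fubini's theorem applies.

Let $X$ be the union of these sets. A g.c. point at which some $h_i$ is active satisfies $x\in X$, $\varphi(x)\ge0$ and $t=1/(1+\varphi(x))$. These points lie in a Lipschitz image of a null subset of $\mathbb R^n$. If $x^0\ne0$, all other g.c. points have $x=x^0$ or $x=\pm x^0/\|x^0\|$.

(iii) Below, $C$ denotes constants independent of $k$ and $\varepsilon$. On $[k,k+1]$ we have $d\sigma/dt\le C2^k$. Hence the map (3.1) has Lipschitz constant at most $C\nu_k^3$.

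Fix $L$. If (T1) fails for $u\in V_{k+1}$, then $a$ is within $2^{k+1}\varepsilon_k$ of $\Pi_u(Z)$. So $a$ lies in a union of $C\varepsilon_k^{-d}$ balls of radius $C\nu_k^3\varepsilon_k$.

Fix $a$. If (T2) fails for $u$, then $L$ lies in an interval of length $C2^k\varepsilon_k$.

Put $\delta=\min\{1,n-d\}$. Summing over all nodes, we find that the tolerances are admissible outside a set of measure at most

$$C\sum_k\nu_k^{3n+1}\varepsilon_k^\delta=C\varepsilon^\delta\sum_k\nu_k^{3n+1-\delta(k+1)}.$$

The series converges because $\nu_k\ge2^{k+2}$. The exceptional sets decrease as $\varepsilon$ decreases, so their intersection is null. The proof of Theorem 3.2 used only admissibility and Proposition 3.7. □

**Remark 3.11.**

(i) For $n=1$ one can adjoin a variable on which the data do not depend. The hypothesis of Theorem 3.10(ii) passes to the enlarged problem.

(ii) We have not enumerated the components of $\Sigma_{gc}$ for $P_2(t)$. Theorem 3.2 shows that Questions 1 and 2 can be answered without doing so. Along the path we prove regularity in the sense of Definition 2.3, and not the finer classification into five types.

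(iii) We do not claim a numerically efficient method. The pits are narrow, and the number of pits visited can be exponential in $n$, as is the cost of certified Lipschitz optimization (cf. [1]). We give no bound on the number of predictor and corrector steps.

## 4 Illustrating Examples

In both examples we take $M=\mathbb R^n$, one objective, $\mu=0$ and $f^0=1$. We compare the two instances

$$h_+(x)=\chi(x_1),\qquad h_-(x)=\chi(-x_1),$$

and we write $\tau=(1-t)/t$. An objective *succeeds* if, over the sets $M_2(t)$, a path of regular stationary points leads from its starting point to $t=1$, possibly as a limit.

**Example 4.1 (strictly convex objectives do not suffice).** Let $\chi$ be smooth, with critical points only at $-\frac12,0,\frac12$, and let

$$\chi(-\tfrac12)=\tfrac12,\qquad\chi(0)=1,\qquad\chi(\tfrac12)=-1.$$

Choose $\chi$ so that $\max\{\chi,\frac34\}$ is even. Both goals are realistic.

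Let $F(\cdot,t)$ be strictly convex for every $t$, as in $P_2(t)$, and suppose that $F$ succeeds for both instances. The two stationary sets agree for $\tau>\frac34$. So the two paths agree until they first reach $\tau=\frac78$.

For $\tau<1$ the feasible set misses the hyperplane $x_1=0$, and its part on either side is convex. Each side therefore contains at most one stationary point for each $t$. Consequently, from $\tau=\frac78$ on, each path stays on the same side and $t$ increases along it. For one of the two instances this side contains no feasible point with $\tau<\frac12$. This is a contradiction.

On the other hand, for $x^0\ne0$ the proof of Theorem 3.10(ii) shows that both instances satisfy (B). By Theorem 3.2, one and the same function $W$, of arbitrarily small size, succeeds for both.

**Example 4.2 (assumption (B) cannot be omitted).** Let $\chi\le1$ be smooth, with $\chi=1$ on $(-\infty,\frac14]$ and $\chi(\frac12)=-1$. Both goals are realistic. Assumption (B) fails, because $Z$ contains an open subset of the hyperplane $t=\frac12$.

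Suppose that some objective, convex or not, succeeds for both instances from the same starting point. For $\tau>1$ the constraint $h_\pm\le\tau$ is inactive. So both paths first reach $\tau=1$ at the same point $\tilde x$. For a sign with $\pm\tilde x_1\le0$, the constraint $h_\pm\le\tau$ is active at $\tilde x$ and has zero gradient. The point is then not regular, a contradiction. Hence no objective succeeds for both instances.

## References

[S] The source paper, on a modified standard embedding for dialogue procedures in multiobjective optimization. The notation $P_2(t)$, $M_2(t)$, (A3) and (A4) is taken from it.

[1] F. Bachoc, T. Cesari, S. Gerchinovitz: Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977.

[2] G. Bouza Allende, J. Guddat: A new regular multiplier embedding. Kybernetika 49 (2013), 236–257.

[3] S.-N. Chow, J. Mallet-Paret, J. A. Yorke: Finding zeroes of maps: homotopy methods that are constructive with probability one. Math. Comp. 32 (1978), 887–899.

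[4] Y.-H. Dai, X.-W. Liu, J. Sun: A primal-dual interior-point method capable of rapidly detecting infeasibility for nonlinear programs. arXiv:1807.02900.

[5] I. Diener: On the global convergence of path-following methods to determine all solutions to a system of nonlinear equations. Math. Programming 39 (1987), 181–188.

[6] Y. Eliashberg, N. Mishachev: Wrinkling of smooth mappings and its applications I. Invent. Math. 130 (1997), 345–369.

[7] W. Gómez Bofill: Properties of an interior embedding for solving nonlinear optimization problems. Math. Programming 86 (1999), 649–659.

[8] J. Guddat, F. Guerra Vazquez, H. Th. Jongen: Parametric Optimization: Singularities, Pathfollowing and Jumps. Teubner and Wiley, 1990.

[9] J. Guddat, F. Guerra Vázquez, D. Nowack, J.-J. Rückmann: A modified standard embedding with jumps in nonlinear optimization. European J. Oper. Res. 169 (2006), 1185–1206.

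[10] M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis: Exponential lower bounds for finding Brouwer fixed points. J. Complexity 5 (1989), 379–416.

[11] R. Horst, H. Tuy: Global Optimization: Deterministic Approaches. Springer, 1990.

[12] H. Th. Jongen, P. Jonker, F. Twilt: Critical sets in parametric optimization. Math. Programming 34 (1986), 333–353.

[13] M. Kojima, R. Hirabayashi: Continuous deformation of nonlinear programs. Math. Programming Study 21 (1984), 150–198.

[14] K.-J. Lange, P. McKenzie, A. Tapp: Reversible space equals deterministic space. J. Comput. System Sci. 60 (2000), 354–367.

[15] D. Li, J. Milz: A feasible-direction-type method for nonconvex optimization with infeasible starts. arXiv:2610.38842.

[16] O. Ogunleye, G. Yao, J. Zhang, M. Bui: A homotopy continuation framework for constrained multiobjective optimization. arXiv:2605.00003.
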